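\documentclass[11pt]{article}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\hX}{\hat{\mathcal{X}}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dist}{dist}

\title{Exact Penalties for Chance Constrained Programs\\ via a Common Descent Direction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short elementary proof of the global exact penalty theorem of Li, Jiang and Jiang for sampled chance constrained programs. The theorem covers a primal and a lifted penalty, under either a generalized Mangasarian--Fromovitz condition or a polyhedral hypothesis. Its original proof builds a global error bound and invokes a metric regularity theorem, Hoffman's bound, and Clarke's exact penalty principle. We replace all of these by one observation: if the constraint violation tends to zero along a sequence of infeasible points, then a single direction reduces it at a fixed rate at infinitely many of them. In the polyhedral case, that direction is the difference of two terms of the sequence. Local exactness and the equivalence of stationarity notions for the lifted problem follow as short corollaries.
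\end{abstract}

\section{Introduction}

A chance constrained program seeks the cheapest decision that meets a random constraint with probability at least $1-\alpha$, where $\alpha\in(0,1)$. When the distribution is replaced by $S$ sampled scenarios~\cite{LA}, the problem becomes
\begin{equation}\label{p:saa}
 v^*=\min_{x\in\X}\bigl\{f(x):\ g_s(x)\le0\text{ for at least $S-m$ indices }s\in[S]\bigr\},
\end{equation}
where $[S]:=\{1,\dots,S\}$ and $m:=\lfloor\alpha S\rfloor\in\{0,\dots,S-1\}$. We work in the setting of Li, Jiang and Jiang~\cite{LJJ}. Thus Problem~\eqref{p:saa} is taken to be feasible, and the next two assumptions are in force throughout.

\begin{assumption}\label{ass:X}
$\X$ is a compact convex subset of an open set $\U\subseteq\R^d$.
\end{assumption}

\begin{assumption}\label{ass:fg}
Each scenario function has the form $g_s=\max_{i\in[I]}h_{i,s}$, and $f$ and all $h_{i,s}$ are convex and continuously differentiable on $\U$.
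\end{assumption}

In particular, $f$ is Lipschitz on $\X$, with a constant that we call $L_f$, and every $g_s$ is locally Lipschitz on $\U$.

The algorithms of~\cite{LJJ} minimize two penalized versions of Problem~\eqref{p:saa}. Their use is justified by a global exact penalty theorem~\cite[Theorem~3.1]{LJJ}, according to which both versions recover the solutions of~\eqref{p:saa} once the penalty parameter is large. The purpose of this paper is a simpler proof of that result, which appears below as Theorem~\ref{thm:main}.

\subsection{Relevant Literature}

\noindent\textbf{Chance Constrained Programs.}
Wang, Jiang, Kong and Balzano~\cite{WJKB} expressed the constraint in~\eqref{p:saa} through an order statistic, written as a difference of convex functions. Jiang and Xie~\cite{JX} gave an equivalent lifted problem with a complementarity constraint. Li, Jiang and Jiang~\cite{LJJ} penalized both formulations and proved the theorem considered here. The lift and the comparison~\eqref{eq:compare} of the two penalties come from these papers, and we reprove what we use.

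\smallskip
\noindent\textbf{Exactness from Error Bounds.}
The proof in~\cite{LJJ} first bounds the distance to the feasible set by a multiple of the constraint violation. Under the constraint qualification, it converts the hypothesis to a normal cone condition, applies Borwein's metric regularity theorem~\cite{Bor,Bur}, and patches the resulting local bounds with a finite cover. In the polyhedral case, it splits the feasible set into $\binom Sm$ polytopes, applies Hoffman's bound~\cite{Hof} to the nonempty ones, and treats the empty ones separately. Clarke's principle~\cite[Proposition~2.4.3]{Cla} then turns the bound into exactness. For the polyhedral case one could instead quote the error bounds for piecewise affine functions of Robinson~\cite{Rob} and Dolgopolik~\cite[Theorem~5]{Dol2}, but these also rest on Hoffman's bound.

\smallskip
\noindent\textbf{Exactness from Descent.}
A second classical approach excludes infeasible minimizers of a penalty function by showing that the violation can be reduced at a uniform rate. See Han and Mangasarian~\cite{HM} for smooth programs, Di Pillo and Facchinei~\cite{DF} for locally Lipschitz programs, and Demyanov~\cite{Dem} and Dolgopolik~\cite{Dol1} for general criteria. The work in this approach lies in verifying the uniform rate. Abbasov~\cite{Abb} gives a recent account, including a verification under the smooth Mangasarian--Fromovitz condition. Our Proposition~\ref{prop:exact} follows this classical scheme, and the first half of Lemma~\ref{lem:descent} adapts the usual role of a Mangasarian--Fromovitz direction to the set $\X$.

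\subsection{Summary of Contributions}

Theorem~\ref{thm:main} and its corollaries are results of~\cite{LJJ}. Our contribution is their proof.
\begin{itemize}
\item[(i)] In the polyhedral case, we obtain a uniform rate of descent by subtracting two infeasible points with the same sign pattern. Fixing a pattern along a subsequence is a familiar device, but we have not seen it used in this way. It takes the place of Hoffman's bound and of the case analysis over scenario subsets, and it needs no duality or separation theorem.
\item[(ii)] As a result, both hypotheses of the theorem lead to the same elementary lemma, from which exactness follows in a few lines. No error bound, subdifferential, normal cone, or covering argument occurs. The four statements of the theorem are then compared at once, through their common optimal value.
\item[(iii)] The same argument yields the error bound, the local exactness result, and the stationarity equivalence of~\cite{LJJ}, the last without Lagrange multipliers.
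\end{itemize}

\noindent\textbf{Organization.}
Section~\ref{sec:form} sets out the four problems to be compared. Sections~\ref{sec:descent} and~\ref{sec:global} contain the entire proof of the theorem. Section~\ref{sec:local} derives the corollaries, and Section~\ref{sec:conclusion} closes with a short summary.

\smallskip
\noindent\textbf{Notation.}
We write $[t]_+:=\max\{t,0\}$ and use the Euclidean norm. The relative interior $\ri(\X)$ is the interior of $\X$ within its affine hull; as for any convex set in $\R^d$, it is dense in $\X$. The tangent cone $\T_\X(\bar x)$ is the closure of $\{\lambda(u-\bar x):\lambda>0,\ u\in\X\}$. For a locally Lipschitz function $G$, the Clarke derivative is
\[
 G^\circ(\bar x;p):=\limsup_{x\to\bar x,\ t\downarrow0}\frac{G(x+tp)-G(x)}{t}.
\]
It is positively homogeneous in $p$, by rescaling $t$. It is also continuous in $p$, since replacing $p$ by $p'$ changes the quotient by at most a local Lipschitz constant times $\|p-p'\|$.

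\section{Primal and Lifted Formulations}\label{sec:form}

Let $G(x)$ be the $(S-m)$th smallest of the numbers $g_1(x),\dots,g_S(x)$, or equivalently the $(m+1)$th largest. This is the function written $G_1-G_2$ in~\cite{LJJ}. It is locally Lipschitz on $\U$, because $G=\min_{|T|=S-m}\max_{s\in T}g_s$. Problem~\eqref{p:saa} and its primal penalized version read
\begin{align}
 &\min_{x\in\hX}f(x), && \hX:=\{x\in\X:G(x)\le0\},\label{p:primal}\\
 &\min_{x\in\X}P_\sigma(x), && P_\sigma(x):=f(x)+\sigma[G(x)]_+,\label{p:primal-pen}
\end{align}
where $\sigma>0$. Both minima are attained, by compactness.

The lifted formulation gives each scenario a slack $y_s$ and a weight $z_s$. Put
\[
 \Omega_0:=\Bigl\{(x,y,z)\in\X\times\R^S_+\times[0,1]^S:\ \sum_{s=1}^Sz_s\ge S-m,\quad g_s(x)\le y_s\ \ \forall s\in[S]\Bigr\}.
\]
The lifted problem and its penalized version are
\begin{align}
 &\min_{(x,y,z)\in\Omega}f(x), && \Omega:=\{(x,y,z)\in\Omega_0:\langle y,z\rangle=0\},\label{p:lifted}\\
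 &\min_{(x,y,z)\in\Omega_0}F_\sigma(x,y,z), && F_\sigma(x,y,z):=f(x)+\sigma\langle y,z\rangle.\label{p:lifted-pen}
\end{align}

\section{Exact Penalty Properties}

We consider the same two alternative hypotheses as~\cite{LJJ}.
\begin{itemize}
\item[(i)] \emph{Generalized Mangasarian--Fromovitz condition.} Whenever $\bar x\in\X$ and $G(\bar x)=0$, some $p\in\T_\X(\bar x)$ satisfies $G^\circ(\bar x;p)<0$.
\item[(ii)] \emph{Polyhedral condition.} All $h_{i,s}$ are affine, and $\X$ is a polytope, say $\X=\{x:\ell_j(x)\le0,\ j\in[q]\}$ with $\ell_1,\dots,\ell_q$ affine.
\end{itemize}

\subsection{A Common Descent Direction}\label{sec:descent}

The two conditions enter the proof of the theorem only through the following lemma.

\begin{lemma}\label{lem:descent}
Assume condition (i) or (ii). Let $x^k\in\X$ satisfy $G(x^k)>0$ and $G(x^k)\to0$. Then there are $p\in\R^d$ and $c>0$ such that, for each of infinitely many $k$,
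\begin{equation}\label{eq:descent}
 x^k+tp\in\X\quad\text{and}\quad G(x^k+tp)\le G(x^k)-ct\qquad\text{for all sufficiently small }t>0.
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Condition (i).} Along a subsequence, $x^k\to\bar x\in\X$, and then $G(\bar x)=0$. The positive multiples of the vectors $u-\bar x$ with $u\in\ri(\X)$ are dense in $\T_\X(\bar x)$. As $G^\circ(\bar x;\cdot)$ is continuous and positively homogeneous, one such vector $p=u-\bar x$ satisfies $G^\circ(\bar x;p)<-c$ for some $c>0$. The inequality in~\eqref{eq:descent} now holds for large $k$ by the definition of $G^\circ$. The points $x^k+p=u+x^k-\bar x$ lie in the affine hull of $\X$ and tend to $u\in\ri(\X)$, so they lie in $\X$ for large $k$. By convexity, so does $x^k+tp$ for $0\le t\le1$.

\smallskip
\noindent\textbf{Condition (ii).} Define the \emph{pattern} of a point as the list of signs ($-$, $0$, or $+$) taken there by the affine functions $\ell_j$ and $h_{i,s}-h_{i',s'}$. There are finitely many patterns, so along a subsequence all $x^k$ have the same one. Let $Q$ be the set of points with this pattern. Then $Q\subseteq\X$. The values $h_{i,s}$ are ordered in the same way throughout $Q$, so $G$ agrees on $Q$ with a single one of these affine functions, say $h$.

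Since $0<G(x^k)\to0$, the subsequence has two terms $a,b$ with $G(b)<G(a)$. Set
\[
 p:=b-a,\qquad c:=G(a)-G(b)>0.
\]
Fix a term $x^k$, and consider the affine functions defining the pattern. Those that vanish at $x^k$ vanish at $a$ and $b$ too, and hence at $x^k+tp$ for every $t$. The others keep their sign at $x^k+tp$ for small $t$. Thus, for small $t>0$, we have $x^k+tp\in Q$ and
\[
 G(x^k+tp)=h(x^k)+t\bigl(h(b)-h(a)\bigr)=G(x^k)-ct.\qedhere
\]
\end{proof}

\subsection{Global Exactness}\label{sec:global}

When $\sigma$ is large, a step along $p$ saves more in penalty than it can cost in objective value. This rules out infeasible minimizers.

\begin{proposition}\label{prop:exact}
Assume condition (i) or (ii). There is $\sigma_0>0$ such that, for every $\sigma>\sigma_0$, all minimizers of $P_\sigma$ over $\X$ belong to $\hX$. Consequently, $\min_\X P_\sigma=v^*$ for every $\sigma>\sigma_0$.
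\end{proposition}

\begin{proof}
Otherwise there are $\sigma_k\to\infty$ and minimizers $x^k$ of $P_{\sigma_k}$ with $G(x^k)>0$. Since $P_{\sigma_k}=f$ on $\hX$, we have $P_{\sigma_k}(x^k)\le v^*$, and so $G(x^k)\le(v^*-\min_\X f)/\sigma_k\to0$. Take $p$ and $c$ from Lemma~\ref{lem:descent}, and choose $k$ satisfying~\eqref{eq:descent} and $\sigma_kc>L_f\|p\|$. For small $t>0$, the point $x^k+tp$ lies in $\X$ and $G$ is still positive there. Hence
\[
 P_{\sigma_k}(x^k+tp)-P_{\sigma_k}(x^k)\le t\bigl(L_f\|p\|-\sigma_kc\bigr)<0,
\]
contrary to the choice of $x^k$. The last assertion follows because $P_\sigma=f$ on $\hX$.
\end{proof}

\begin{theorem}[{Li, Jiang and Jiang~\cite[Theorem~3.1]{LJJ}}]\label{thm:main}
Under Assumptions~\ref{ass:X} and~\ref{ass:fg} and either condition (i) or condition (ii), these properties of a point $\bar x\in\X$ are equivalent.
\begin{itemize}
\item[(a)] $\bar x$ is globally optimal for Problem~\eqref{p:primal}.
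\item[(b)] $G(\bar x)\le0$ and, for some $\bar\sigma>0$, the point $\bar x$ is globally optimal for Problem~\eqref{p:primal-pen} whenever $\sigma>\bar\sigma$.
\item[(c)] Some triple $(\bar x,\bar y,\bar z)\in\Omega$ is globally optimal for Problem~\eqref{p:lifted}.
\item[(d)] For some triple $(\bar x,\bar y,\bar z)\in\Omega$ and some $\bar\sigma>0$, the triple is globally optimal for Problem~\eqref{p:lifted-pen} whenever $\sigma>\bar\sigma$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $(x,y,z)\in\Omega_0$, and select $m+1$ scenarios with the largest values $g_s(x)$. Each of them has $y_s\ge[G(x)]_+$. Their weights $z_s$ sum to at least $1$, because the remaining weights sum to at most $S-m-1$. Therefore
\begin{equation}\label{eq:compare}
 \langle y,z\rangle\ge[G(x)]_+.
\end{equation}
It follows that $F_\sigma(x,y,z)\ge P_\sigma(x)$ on $\Omega_0$, and that $x\in\hX$ whenever $(x,y,z)\in\Omega$. In the other direction, each $x\in\hX$ has a lift in $\Omega$: take $y_s=[g_s(x)]_+$, and let $z_s$ be $1$ if $g_s(x)\le0$ and $0$ otherwise.

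Let $\sigma>\sigma_0$. By these facts and Proposition~\ref{prop:exact}, none of Problems~\eqref{p:primal}--\eqref{p:lifted-pen} has a feasible point with objective value below $v^*$. Any solution of~\eqref{p:primal}, together with its lift, attains $v^*$ in all four. Hence all four have optimal value $v^*$, and (a) implies (b), (c), and (d), with $\bar\sigma=\sigma_0$.

Conversely, each of (b), (c), and (d) implies that $\bar x\in\hX$ and that $f(\bar x)$ is the optimal value of one of the four problems; in (b) and (d), take $\sigma>\max\{\bar\sigma,\sigma_0\}$. Thus $f(\bar x)=v^*$, which gives (a).
\end{proof}

Three comments on the proof are in order.
\begin{itemize}
\item[(1)] Convexity and differentiability of $f$ and $h_{i,s}$ served only to make $f$ Lipschitz and the $g_s$ locally Lipschitz. In particular, Proposition~\ref{prop:exact} holds for every Lipschitz objective on $\X$, with $v^*$ its minimum over $\hX$.
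\item[(2)] The error bound of~\cite{LJJ} is therefore a special case. The objective $-\dist(\cdot,\hX)$ has $v^*=0$, so $\dist(x,\hX)\le\sigma[G(x)]_+$ on $\X$ for large $\sigma$. This choice of objective is known; see~\cite[Proposition~2.6]{Dol1}.
\item[(3)] Like the statement of the theorem, the argument gives only the existence of a threshold. It does not estimate $\sigma_0$.
\end{itemize}

\subsection{Local Exactness and Stationarity}\label{sec:local}

Other choices of objective in Proposition~\ref{prop:exact} give the two companion results of~\cite{LJJ}.

\begin{corollary}[{\cite[Corollary~3.2]{LJJ}}]
Assume condition (i) or (ii). A point $\bar x\in\hX$ is locally optimal for Problem~\eqref{p:primal} if and only if it is locally optimal for Problem~\eqref{p:primal-pen} for all large $\sigma$.
\end{corollary}

\begin{proof}
The ``if'' part holds because $P_\sigma=f$ on $\hX$. For the converse, suppose that $f(x)\ge f(\bar x)$ for all $x\in\hX$ with $\|x-\bar x\|\le2r$, where $r>0$. Put $\tilde f(x):=f(x)+2L_f[\|x-\bar x\|-r]_+$. When $\|x-\bar x\|>2r$, the added term is at least $L_f\|x-\bar x\|$, so $\bar x$ minimizes $\tilde f$ over all of $\hX$. By Proposition~\ref{prop:exact}, it minimizes $\tilde f+\sigma[G]_+$ over $\X$ for large $\sigma$. This function equals $P_\sigma$ near $\bar x$.
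\end{proof}

For the second result, fix $\bar w=(\bar x,\bar y,\bar z)\in\Omega$. Put $\varphi(x):=\langle\nabla f(\bar x),x-\bar x\rangle$ and $J:=\{s:\bar z_s>0\}$, which is nonempty. The point $\bar w$ is \emph{strongly stationary} for Problem~\eqref{p:lifted} if $\varphi(x)\ge0$ on the relaxed set
\[
 \Omega_{\mathrm{re}}:=\{(x,y,z)\in\Omega_0:\ y_s=0\text{ if }\bar z_s>0,\quad z_s=0\text{ if }\bar y_s>0\}.
\]
It is \emph{stationary} for Problem~\eqref{p:lifted-pen} if $\langle\nabla F_\sigma(\bar w),w-\bar w\rangle\ge0$ for all $w\in\Omega_0$. Since $\langle\bar y,\bar z\rangle=0$, this means that
\begin{equation}\label{eq:stat}
 \varphi(x)+\sigma\langle\bar z,y\rangle+\sigma\langle\bar y,z\rangle\ge0\qquad\forall(x,y,z)\in\Omega_0.
\end{equation}

\begin{corollary}[{\cite[Theorem~3.5]{LJJ}}]
Assume either condition (ii) or that some $x^0\in\X$ has $g_s(x^0)<0$ for all $s\in J$. Then $\bar w$ is strongly stationary for Problem~\eqref{p:lifted} if and only if it is stationary for Problem~\eqref{p:lifted-pen} for all large $\sigma$.
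\end{corollary}

\begin{proof}
The last two terms of~\eqref{eq:stat} vanish on $\Omega_{\mathrm{re}}$, which proves the ``if'' part.

For the converse, consider the instance of Problem~\eqref{p:saa} with objective $\varphi$, scenario set $J$, and no violation allowed. Its constraint function is $G_J:=\max_{s\in J}g_s$, and $\bar x$ is feasible for it. Every feasible $x$ gives a point $(x,([g_s(x)]_+)_{s\in[S]},\bar z)$ of $\Omega_{\mathrm{re}}$, so strong stationarity makes the optimal value $0$.

This instance inherits condition (ii) when the original one satisfies it. If instead $x^0$ exists, the instance satisfies condition (i). Indeed, let $G_J(x)=0$ and $p=x^0-x$. Difference quotients of a convex function are nondecreasing in the step length, so $G_J^\circ(x;p)\le G_J(x+p)-G_J(x)=G_J(x^0)<0$.

Proposition~\ref{prop:exact} now gives $\tau>0$ with $\varphi+\tau[G_J]_+\ge0$ on $\X$. Let $\mu:=\min_{s\in J}\bar z_s>0$. On $\Omega_0$ we have $\langle\bar z,y\rangle\ge\mu[G_J(x)]_+$ and $\langle\bar y,z\rangle\ge0$. Hence~\eqref{eq:stat} holds for all $\sigma\ge\tau/\mu$.
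\end{proof}

\section{Conclusion}\label{sec:conclusion}

We derived the global exact penalty theorem of Li, Jiang and Jiang from the existence of one descent direction shared by infinitely many nearly feasible points. The constraint qualification supplies this direction through the definition of the Clarke derivative, and the polyhedral hypothesis supplies it through the pigeonhole principle. The error bound that begins the original proof becomes a consequence, as do local exactness and the stationarity equivalence.

\begin{thebibliography}{99}\small

\bibitem{Abb} M.~E. Abbasov. The unified separation condition: A geometric constraint qualification for smooth and nonsmooth optimization. arXiv:2609.16981, 2026.

\bibitem{Bor} J.~M. Borwein. Stability and regular points of inequality systems. \emph{Journal of Optimization Theory and Applications}, 48:9--52, 1986.

\bibitem{Bur} J.~V. Burke. An exact penalization viewpoint of constrained optimization. \emph{SIAM Journal on Control and Optimization}, 29:968--998, 1991.

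\bibitem{Cla} F.~H. Clarke. \emph{Optimization and Nonsmooth Analysis}. SIAM, 1990.

\bibitem{Dem} V.~F. Demyanov. Nonsmooth optimization. In \emph{Nonlinear Optimization}, Lecture Notes in Mathematics, vol.~1989. Springer, 2010.

\bibitem{DF} G.~Di Pillo and F.~Facchinei. Exact penalty functions for nondifferentiable programming problems. In \emph{Nonsmooth Optimization and Related Topics}. Plenum, 1989.

\bibitem{Dol1} M.~V. Dolgopolik. A unifying theory of exactness of linear penalty functions. \emph{Optimization}, 65:1167--1202, 2016. Numbering as in arXiv:1802.00404.

\bibitem{Dol2} M.~V. Dolgopolik. Nonlocal error bounds for piecewise affine functions. arXiv:2210.02606, 2022.

\bibitem{HM} S.-P. Han and O.~L. Mangasarian. Exact penalty functions in nonlinear programming. \emph{Mathematical Programming}, 17:251--269, 1979.

\bibitem{Hof} A.~J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards}, 49:263--265, 1952.

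\bibitem{JX} N.~Jiang and W.~Xie. ALSO-X and ALSO-X+: Better convex approximations for chance constrained programs. \emph{Operations Research}, 70:3581--3600, 2022.

\bibitem{LJJ} Z.~Li, N.~Jiang, and R.~Jiang. Solving chance constrained programs via a penalty based difference of convex approach. arXiv:2603.13129, 2026.

\bibitem{LA} J.~Luedtke and S.~Ahmed. A sample approximation approach for optimization with probabilistic constraints. \emph{SIAM Journal on Optimization}, 19:674--699, 2008.

\bibitem{Rob} S.~M. Robinson. Some continuity properties of polyhedral multifunctions. \emph{Mathematical Programming Study}, 14:206--214, 1981.

\bibitem{WJKB} P.~Wang, R.~Jiang, Q.~Kong, and L.~Balzano. A proximal difference-of-convex algorithm for sample average approximation of chance constrained programming. \emph{INFORMS Journal on Computing}, 2025.

\end{thebibliography}

\end{document}
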